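# High-dimensional Linear Bandits with Many Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number $m$ of resources enters the logarithmic regret of contextual bandits with knapsacks (CBwK). With $K$ arms and $s_0$-sparse parameters in dimension $d$, the known bound is $O(s_0^2m^2\log(mKdT)\log T)$. We develop a dual update under which the costs of learning and allocation add. Under the same $\ell_1$ growth condition, and without non-degeneracy, its regret is $O(s_0^2\log(mKdT)\log T)$, with no polynomial factor in $m$. Under Euclidean growth, the cost of allocation is $\Theta(m\log(T/m^2))$ for $m\le\sqrt T/\log T$ and $\widetilde\Theta(\sqrt T)$ beyond. We then identify an effective number of resources $m_T$, a scale-sensitive rank of the second moment of consumption. For every consumption law with means bounded away from zero, the minimax regret of online linear programming under a natural curvature condition equals $m_T$ up to logarithmic factors. For example, it is $\widetilde O(T^{1/3})$ on a line network of any length. The lower bounds hold against the hindsight optimum, even when the instance is known.

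## 1. Introduction

In bandits with knapsacks (Badanidiyuru et al. 2018), a decision maker learns the rewards of its actions while those actions deplete shared resources. Applications are often large in two ways. Each arrival has many features, and there are many resources: campaigns in advertising, legs in a transport network, or nights in a hotel.

Ma et al. (2023) address the first difficulty through sparsity, and give two kinds of primal-dual algorithms. Those based on Hedge depend logarithmically on $m$, but their regret bounds grow at least as $\sqrt T$. The one based on resolving has regret $O(s_0^2m^2\log(mKdT)\log T)$. They attribute one factor of $m$ to learning the consumption matrices and the other to dual convergence, and they remark that the second is difficult to remove by that route. This bound exceeds $\sqrt T$ once $m>T^{1/4}$.

This paper asks what many resources really cost, and for which resource systems regret below $\sqrt T$ is possible.

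### 1.1 Main Results and Contributions

First, we introduce a dual update, Anchored Hedge, whose regret is controlled by the dispersion of its own prices (Theorem 1). Curvature of the dual function pays for this dispersion. The resulting CBwK regret is a learning cost plus an allocation cost (Theorem 2). The learning cost is $\widetilde O(s_0^2)$, or $\widetilde O(s_0)$ for sub-Gaussian covariates. Under the growth condition of Ma et al. (2023), both explicit factors of $m$ disappear.

Second, we prove lower bounds that grow with the number of resources (Theorems 3 and 4). Under Euclidean growth they match the upper bound up to a constant when $\log T\le m\le\sqrt T/\log T$.

Third, we characterize the cost of every consumption law (Theorem 5). Let $m_T$ be the largest $k$ for which there are $k$ resources, each at $L_2$ distance at least $k/\sqrt T$ from the span of the other $k-1$. The minimax regret is $m_T$ up to logarithmic factors, and one policy attains this without knowing the law.

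The table summarizes the allocation costs for budgets linear in $T$.

| Dual growth | Upper bound | Lower bound |
|---|---|---|
| $\ell_1$ norm, constant $\mathcal L_1$ | $\mathcal L_1^{-1}\log m\log T$ | $\mathcal L_1^{-1}\log T$ |
| $\ell_2$ norm, $m\le\sqrt T/\log T$ | $m\log(T/m^2)$ | $m\log(T/m^2)$ |
| consumption norm, any fixed law | $m_T\log(mT)$ | $m_T/\sqrt{\log m_T}$ |

### 1.2 Related Literature

The primal-dual approach to linear CBwK is due to Agrawal and Devanur (2016). Our sparse model and our margin and diversity conditions come from Ma et al. (2023). Xu (2026) obtains polylogarithmic regret when consumption is known.

With full information, logarithmic rates are established by Li and Ye (2022), Bray (2025) and Ma et al. (2025). Ma et al. (2023) report an $m^2$ dependence for the first and third of these. Jiang et al. (2025) and Chen and Wang (2025) dispense with non-degeneracy, and Lyu (2026) dispenses with resolving, so neither feature is new in that setting. Zhang (2026) studies slower rates under degeneracy. Zong and Jiang (2026) handle very many constraints through function approximation. To our knowledge, no earlier work determines the optimal dependence of fast rates on $m$ or on the consumption law.

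Several of our tools are borrowed. Anchored Hedge combines proximal follow-the-regularized-leader (McMahan 2017) with the tuning of de Rooij et al. (2014). It differs by deleting its proximal terms during the second half of the horizon. Representative resources are chosen by maximal volume, as for barycentric spanners (Awerbuch and Kleinberg 2008). The split into a projection and a residual parallels Dalalyan et al. (2017), and the transition at $m\approx\sqrt T$ parallels convex aggregation (Tsybakov 2003). The lower bound uses martingale prices (Akan and Ata 2009) and offset Rademacher averages (Liang et al. 2015).

## 2. Notations

We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\iota:=2\log(4mKdT)$. For a positive semidefinite matrix $H$, let $\|v\|_H^2=v^\top Hv$. Index sets in subscripts select entries or submatrices. The operator $\mathbb E_{t-1}$ conditions on the history before period $t$. Throughout, $T\ge2$.

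## 3. High-dimensional CBwK with Many Resources

Covariates $x_1,\dots,x_T\in[-1,1]^d$ are i.i.d. After seeing $x_t$, the policy pulls an arm $a_t\in\{0\}\cup[K]$. It observes a reward $r_t\in[-1,1]$ and a consumption $b_t\in[0,1]^m$. Their joint law depends only on $(a_t,x_t)$, and their means are $\langle\mu_{a_t},x_t\rangle$ and $W_{a_t}x_t$. Each $\mu_a$ and each row of $W_a$ is unknown and $s_0$-sparse. Arm $0$ earns and consumes nothing. The policy must satisfy $\sum_tb_t\le T\rho$ almost surely, where $\rho\in[\underline\rho,1]^m$.

Let $V^{\rm Off}$ be the value of the best integral assignment in hindsight, with rewards and consumptions replaced by their conditional means. Define
$$\operatorname{Regret}=\mathbb EV^{\rm Off}-\mathbb E\sum_tr_t .$$
The Lagrangian scores and the dual function are
$$L_a(\lambda,x)=\langle\mu_a,x\rangle+\langle\lambda,\rho-W_ax\rangle,\qquad D(\lambda)=\mathbb E\max_aL_a(\lambda,x).$$
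Fix a minimizer $\lambda^*$ of $D$ over $\mathbb R_+^m$, and let $D^*=D(\lambda^*)$. Weak duality gives $\mathbb EV^{\rm Off}\le TD^*$. Also $0\le\langle\rho,\lambda^*\rangle\le D^*\le1$, so
$$\lambda^*\in\Lambda:=\{\lambda\ge0:\|\lambda\|_1\le Z\},\qquad Z:=2/\underline\rho .$$
Our upper bounds hold against $TD^*$, and our lower bounds hold against $\mathbb EV^{\rm Off}$.

### 3.1 Growth, margin and diversity

Let $q$ be a differentiable squared seminorm such that, for some $\kappa>0$ and all $v,h$,
$$q(v+h)\ge q(v)+\langle\nabla q(v),h\rangle+\kappa q(h).\tag{1}$$

**Assumption 1 (Growth).** For all $\lambda\in\Lambda$, $D(\lambda)-D^*\ge q(\lambda-\lambda^*)-\varepsilon$.

We take $\varepsilon=0$ except in the proof of Theorem 5. Let $b(a)$ be the consumption of arm $a$ on a fresh covariate, and put $H=\sum_{a\in[K]}\mathbb E[b(a)b(a)^\top]$. With $v=\lambda-\lambda^*$, three cases are of interest.

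- **(G1)** $D(\lambda)-D^*\ge\mathcal L_1\|v\|_1^2$. We use $q=\mathcal L_1\|\cdot\|_p^2$ with $p=1+1/(1+\log m)$. Then (1) holds with $\kappa=p-1$ (Ball et al. 1994).
- **(G2)** $D(\lambda)-D^*\ge\mathcal L_2\|v\|_2^2=:q(v)$, with $\kappa=1$.
- **(GH)** $D(\lambda)-D^*\ge\mathcal L_H\|v\|_H^2=:q(v)$, with $\kappa=1$.

By convexity, the local growth condition of Ma et al. (2023), with constant $\mathcal L$ and radius $\delta_\lambda$, implies (G1) with $\mathcal L_1=\frac{\mathcal L}2\min\{1,\frac{\delta_\lambda}{2Z}\}$.

Let $a^*(x)$ maximize $L_a(\lambda^*,x)$. Define the gaps $\Delta_a(x)=L_{a^*(x)}(\lambda^*,x)-L_a(\lambda^*,x)$ and $\Delta(x)=\min_{a\ne a^*(x)}\Delta_a(x)$.

**Assumption 2 (Static margin).** For some $M\ge1$ and all $\delta>0$, $\mathbb P(\Delta(x)\le\delta)\le M\delta$.

**Assumption 3 (Diverse covariates).** For some $\gamma,\zeta\in(0,1]$, all $a\in[K]$ and all unit vectors $v$,
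$$\mathbb P\big(\langle v,x\rangle^2\ge\gamma,\ a^*(x)=a\big)\ge\zeta .$$

These conditions concern only the given budget. We assume neither uniformity over nearby budgets nor strict complementary slackness.

### 3.2 The effective number of resources

View $H$ as the Gram matrix of vectors $u_1,\dots,u_m$. When $K=1$, $u_i$ is the consumption of resource $i$, regarded as an element of $L_2$.

**Definition 1.** A set $I\subseteq[m]$ is *$w$-independent* if each $u_i$ with $i\in I$ is at distance at least $w$ from $\operatorname{span}\{u_j:j\in I\setminus\{i\}\}$. Equivalently, $H_{II}$ is invertible and the diagonal entries of $H_{II}^{-1}$ are at most $w^{-2}$. The *effective number of resources* $m_T$ is the largest $k\ge0$ for which some set of size $k$ is $(k/\sqrt T)$-independent.

## 4. Dual Update by Anchored Hedge

For $\lambda\in\Lambda$, add the slack coordinate $\lambda(0)=Z-\|\lambda\|_1$ and set
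$$\psi(\lambda)=\sum_{i=0}^m\lambda(i)\log\frac{(m+1)\lambda(i)}Z\in[0,\Psi],\qquad\Psi:=Z\log(m+1).$$
Let $B_\psi$ be the Bregman divergence of $\psi$, and let $n_t=\min\{t,T-t\}$.

**Algorithm 1 (Anchored Hedge).** Set $\beta_1=1$. In period $t$:

1. Output
$$\lambda_t=\arg\min_{\lambda\in\Lambda}\Big\{\Big\langle t\rho-\sum_{j<t}b_j,\lambda\Big\rangle+\frac18\sum_{j\le\min\{t-1,T-t\}}q(\lambda-\lambda_j)+\beta_t\psi(\lambda)\Big\}.$$
2. Receive $b_t$ and form
$$F_t(\lambda)=\sum_{j\le t}\langle\rho-b_j,\lambda\rangle+\frac18\sum_{j\le n_t}q(\lambda-\lambda_j)+\beta_t\psi(\lambda).$$
3. Set $\sigma_t=F_t(\lambda_t)-\min_\Lambda F_t$ and $\beta_{t+1}=\beta_t+\sigma_t/\Psi$.

Each price in the first half becomes an anchor that steadies later prices. The anchors are removed one by one in the second half, so prices respond more strongly to inventory near the deadline.

Define the one-step cost
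$$S_t(\beta)=\sup_{\lambda\in\Lambda}\Big\{\langle b_t,\lambda-\lambda_t\rangle-\frac{\kappa n_t}8q(\lambda-\lambda_t)-\beta B_\psi(\lambda,\lambda_t)\Big\}\in[0,Z].$$

**Theorem 1.** *For every sequence $b_t\in[0,1]^m$, every $\tau\le T$, all $\lambda,u\in\Lambda$ and all $\beta\ge1$,*
$$\sum_{t\le\tau}\langle\rho-b_t,\lambda_t-\lambda\rangle\le\frac14\sum_{t\le\tau}q(\lambda_t-u)+\frac{T-\tau}4q(\lambda-u)+4\beta\Psi+2\sum_{t\le\tau}S_t(\beta).$$

The center $u$ may differ from the comparator $\lambda$. We will take $u=\lambda^*$, so that growth cancels the first term, and choose $\lambda$ to penalize an exhausted resource.

## 5. Regret of Primal-Dual CBwK

Let $\chi\ge1$ be any number such that
$$\mathbb P\big(\langle v,x\rangle^2>\chi\|v\|_2^2\big)\le e^{-\iota}\quad\text{whenever }\|v\|_1\le2\sqrt{s_0}\|v\|_2 .$$
The choice $\chi=4s_0$ always works. For covariates with bounded sub-Gaussian norm one can take $\chi=O(\iota)$. Set
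$$\Gamma=\frac{2^{16}MZ^2\chi s_0\iota}{\gamma^2\zeta^2},\qquad T_0=\Big\lceil\frac{512M\Gamma}{\zeta^2}\Big\rceil .$$

In period $t>T_0$, we estimate $\mu_a$ and each row of $W_a$ by a Dantzig selector (Candès and Tao 2007) with two constraints. With $y_j$ denoting the corresponding response, we solve
$$\min\|\theta\|_1\quad\text{s.t.}\quad\Big\|\sum_{j\le n:\,a_j=a}x_j\big(y_j-\langle x_j,\theta\rangle\big)\Big\|_\infty\le\sqrt{2n\iota}\quad\text{for }n\in\{T_0,t-1\}.\tag{2}$$
The estimate is zero if (2) is infeasible.

**Algorithm 2 (Primal-dual CBwK).** In period $t$:

1. If some resource has less than one unit left, pull arm $0$ for the rest of the horizon.
2. Obtain $\lambda_t$ from Algorithm 1 and observe $x_t$.
3. If $t\le T_0$, pull a uniformly random arm in $[K]$. Otherwise pull an arm in $\{0\}\cup[K]$ maximizing $\langle\widehat\mu_a-\widehat W_a^\top\lambda_t,x_t\rangle$.
4. Pass the realized consumption $b_t$ to Algorithm 1.

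The estimates affect the choice of arm, but they never enter the dual objective. Let $\tau$ be the number of periods played before step 1 halts the algorithm. Define the *allocation cost*
$$A=\inf_{\beta\ge1}\Big\{\beta\Psi+\mathbb E\sum_{t\le\tau}S_t(\beta)\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 satisfies*
$$\operatorname{Regret}\le TD^*-\mathbb E\sum_tr_t\lesssim A+T\varepsilon+\Gamma\Big(\log T+\frac{MZ}{\zeta^2}\Big).$$
*If the parameters are known and used directly, with $T_0=0$, then Assumption 1 alone gives the bound $A+T\varepsilon$. Moreover, let*
$$\Phi(J)=Z\log(2m)+J\log\Big(1+\frac{Z\sqrt{T\log(2m)}}J\Big).$$
*Then:*

*(a) under (G1), $A\lesssim\Phi(\log(2m)/\mathcal L_1)$;*

*(b) under (G2), $A\lesssim\Phi(m/\mathcal L_2)$;*

*(c) under (GH), $A\lesssim(m_T+1)\big(\mathcal L_H^{-1}\log T+Z\log(2m)\big)$.*

With the constants in the assumptions fixed, part (a) gives regret $O(s_0^2\log(mKdT)\log T)$. For sub-Gaussian covariates, part (b) gives $\widetilde O(s_0+\min\{m,\sqrt T\})$. As $J\to\infty$, $\Phi(J)$ increases to the usual Hedge bound.

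**Remark (Few bottlenecks).** The constant $1/\mathcal L_1$ can grow with the number of binding resources, but slack resources are nearly free. Suppose that (G2) holds and that all but $k$ resources have slack at least $\delta$ in the fluid optimum. Then $D$ grows with slope at least $\delta$ in the slack coordinates. Splitting $\|v\|_1$ into the two groups gives (G1) with $1/\mathcal L_1=2k/\mathcal L_2+2Z/\delta$. For fixed $\delta$, the allocation cost is $O(k\log(2m)\log T)$.

## 6. Lower Bounds

Online linear programming is the special case with $K=1$, known parameters and no noise. A request $x_t=(r_t^{\circ},z_t)$ displays its value $r_t^\circ\in[-1,1]$ and size $z_t\in[0,1]^m$, and is accepted or rejected. Here $H=\mathbb Ezz^\top$.

Fix any law of $z$ with $\mathbb Ez_i\ge\nu>0$ for all $i$. Put $\underline\rho=\nu/2$, so that $Z=4/\nu$. For a set $I$ of $k\ge1$ resources, consider the instance
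$$\lambda^*=\frac{\mathbf 1_I}{2k},\qquad r^\circ=\langle\lambda^*,z\rangle+U,\qquad\rho_i=\begin{cases}\mathbb Ez_i/2,&i\in I,\\1,&i\notin I,\end{cases}\tag{3}$$
where $U$ is uniform on $[-1/2,1/2]$ and independent of $z$.

**Theorem 3.** *Instance (3) has optimal price $\lambda^*$ and satisfies (GH) with $\mathcal L_H=1/(4Z)$. If $I$ is $w$-independent, then every policy, even one that knows the instance, has*
$$\operatorname{Regret}\ge\frac k{48}\log\frac{Tw^2}{8k^2\log(4k)}-(4Z+1)k .$$

Independent consumptions give the sharp dependence on $m$.

**Theorem 4.** *Consider CBwK with $K=s_0=1$, $d=m+1$ and $\underline\rho=1/4$. Impose Assumptions 2–3 with $M=2$, $\gamma=1/144$ and $\zeta=1/48$, and (G2) with $\mathcal L_2=1/128$. For all sufficiently large $T$, the minimax regret is*
$$\Theta\big(m\log(T/m^2)\big)\ \text{ if }\log T\le m\le\frac{\sqrt T}{\log T},\qquad\widetilde\Theta(\sqrt T)\ \text{ if }m>\frac{\sqrt T}{\log T}.$$
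*With known parameters, the first rate also holds for $m<\log T$. Moreover, for each $k\le\min\{m,T^{1/3}\}$, some instance in this class satisfies (G1) with $\mathcal L_1=1/(256k)$ and forces regret $\Omega(\mathcal L_1^{-1}\log T)$.*

## 7. Application to Online Linear Programming

Condition (GH) is natural in this setting. Suppose that, given $z$, the value $r^\circ$ has a density that is at least $f$ within distance $\epsilon\le1$ of $\langle\lambda^*,z\rangle$. Integrating this density twice gives (GH) with $\mathcal L_H=f\epsilon/(2Z)$. The matrix $H$ may be singular, and $\lambda^*$ need not be unique.

Fix a law $P$ of $z$ with all means at least $\nu$, and fix $0<\mathcal L_H\le\nu/16$. Let $\mathcal R_T(P)$ be the minimax regret over instances with size law $P$ and budgets $\rho\in[\nu/2,1]^m$ that satisfy (GH).

**Theorem 5.** *There are $c,C>0$, depending only on $\nu$ and $\mathcal L_H$, such that for every $m$, $T$ and $P$,*
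$$\Big\lfloor\frac{c\,m_T}{\sqrt{\log(2+m_T)}}\Big\rfloor\le\mathcal R_T(P)\le C(m_T+1)\log(2mT).$$
*A single policy that does not know $P$ has regret at most $C(m_T+1)\log^3(2mT)$ on all these instances.*

The following examples show how the structure of the resources determines the rate.

**Independent resources.** If the $z_i$ are independent fair Bernoulli variables, every set is $\frac12$-independent. Hence $m_T\asymp\min\{m,\sqrt T\}$.

**Line networks.** Suppose that $z$ is the indicator of an interval of resources. For any $i_1<\dots<i_k$, we have $\sum_j\mathbb E(z_{i_{j+1}}-z_{i_j})^2\le2$. Some pair is therefore within squared distance $2/(k-1)$, which gives $m_T\le1+(2T)^{1/3}$.

This exponent is attained. Let $z_i=\mathbf 1\{i\le N\}$, where $N=m$ with probability $1/2$ and $N$ is otherwise uniform on $[m]$. Choose $k<m$ equally spaced resources. Each of them separates two adjacent blocks of values of $N$, both of probability $\Omega(1/k)$. The other chosen resources are constant on the union of these blocks. The set is thus $\Omega(k^{-1/2})$-independent, and the regret is $\widetilde\Theta(\min\{m,T^{1/3}\})$.

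**Constraints on subpopulations.** Suppose that $z_i$ indicates membership in the $i$th set of a family with VC dimension $V$. By Haussler (1995), at most $e(V+1)(2e/\epsilon)^V$ such sets are $\epsilon$-separated in $L_1$. Taking $\epsilon=m_T^2/T$ gives regret $\widetilde O(T^{V/(2V+1)})$.

## 8. Discussion

Our algorithms require a valid lower bound on the growth, and $T_0$ uses the margin and diversity constants. We assume bounded observations, whereas Ma et al. (2023) allow sub-Gaussian noise. The lower bounds concern allocation, and we make no optimality claim for the learning term. Theorem 5 is specific to each consumption law, but it is worst-case over values and budgets, and it leaves a logarithmic gap.

---

# Supplement to "High-dimensional Linear Bandits with Many Knapsacks"

## 9. Additional Results

**Lemma 1 (Representative resources).** *Let $k=m_T$. There are a set $I$ of size $k$, with $H_{II}$ invertible, and a linear decomposition $b=b'+b''$ such that, for all $b\in[0,1]^m$ and $v\in\mathbb R^m$,*
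$$\langle b',v\rangle\le\|b_I\|_{H_{II}^{-1}}\|v\|_H,\qquad\|b''\|_\infty\le k+1.$$
*If $b$ is random and $H-\mathbb Ebb^\top$ is positive semidefinite, then*
$$\mathbb E\|b_I\|^2_{H_{II}^{-1}}\le k,\qquad\max_i\mathbb E(b_i'')^2\le(k+1)^2/T.$$

*Proof.* Let $V_j$ be the largest volume of a parallelepiped spanned by $j$ of the vectors $u_i$, with $V_0=1$ and $V_{m+1}=0$. Then $V_k>0$. Choose $I$ attaining $V_k$, and put $Q=H_{[m],I}H_{II}^{-1}$ and $b'=Qb_I$. If $k=0$, put $b'=0$.

Row $i$ of $Q$ contains the coefficients of the projection of $u_i$ onto $\operatorname{span}(u_I)$. Replacing $u_j$, $j\in I$, by $u_i$ gives volume at least $|Q_{ij}|V_k$. Hence $|Q_{ij}|\le1$, and so $\|b''\|_\infty\le k+1$.

Next, $\|Q^\top v\|_{H_{II}}$ is the length of the projection of $\sum_iv_iu_i$, so it is at most $\|v\|_H$. Cauchy–Schwarz gives the first inequality. The first moment bound follows by taking a trace.

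Finally, $\mathbb E(b_i'')^2$ is at most the squared distance from $u_i$ to $\operatorname{span}(u_I)$. This distance is at most $V_{k+1}/V_k$. If $V_{k+1}>0$, a set attaining $V_{k+1}$ is $(V_{k+1}/V_k)$-independent, since each of its $k$-subsets has volume at most $V_k$. Maximality of $m_T$ then gives $V_{k+1}/V_k<(k+1)/\sqrt T$. ∎

We also use symmetrization followed by the contraction inequality with an offset (Meir and Zhang 2003, Lemma 5). Let $x_t=(r_t^\circ,z_t)$ be i.i.d., and suppose that $|f_v(x_t)-f_{v'}(x_t)|\le c|\langle v-v',z_t\rangle|$. For any deterministic function $\omega$ and independent random signs $\epsilon_t$,
$$\mathbb E\sup_v\Big\{\sum_t\big(\mathbb Ef_v-f_v(x_t)\big)-\omega(v)\Big\}\le\mathbb E\sup_v\Big\{2c\sum_t\epsilon_t\langle v,z_t\rangle-\omega(v)\Big\}.\tag{4}$$

## 10. Proofs of Main Results

### 10.1 Proof of Theorem 1

The price $\lambda_t$ minimizes $F_t+\langle b_t,\cdot\rangle$. Indeed, this function differs from the objective in step 1 by at most the term $q(\cdot-\lambda_t)/8$, which is minimized at $\lambda_t$. The entropy makes $\lambda_t$ an interior point, so the gradient vanishes there. By (1), $\sigma_t\le S_t(\beta_t)\le Z$.

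The periods with $\beta_t<\beta$ contribute at most $(\beta-1)\Psi+Z$ to $\sum_t\sigma_t$. Since $S_t$ is nonincreasing and $Z\le\frac32\Psi$,
$$\sum_{t\le\tau}\sigma_t\le\big(\beta+\tfrac12\big)\Psi+\sum_{t\le\tau}S_t(\beta).\tag{5}$$

Put $F_0=\psi$. When $n_t>n_{t-1}$, the new anchor term vanishes at $\lambda_t$. When $n_t<n_{t-1}$, the anchor with index $T+1-t$ is removed. Since $\beta_t$ is nondecreasing and $\psi\ge0$,
$$\min F_t=F_t(\lambda_t)-\sigma_t\ge\min F_{t-1}+\langle\rho-b_t,\lambda_t\rangle-\tfrac18\mathbf 1\{n_t<n_{t-1}\}q(\lambda_t-\lambda_{T+1-t})-\sigma_t .$$
Sum over $t\le\tau$, and use $\min F_\tau\le F_\tau(\lambda)$ and $\beta_\tau\Psi\le\Psi+\sum_{t\le\tau}\sigma_t$. The left side of the theorem is then at most
$$\frac18\sum_{j\le n_\tau}q(\lambda-\lambda_j)+\frac18\sum_{t\le\tau:\,n_t<n_{t-1}}q(\lambda_t-\lambda_{T+1-t})+\Psi+2\sum_{t\le\tau}\sigma_t .$$

The indices of surviving anchors, the indices of removed anchors, and the removal times are disjoint subsets of $[\tau]$. Apply $q(y-y')\le2q(y-u)+2q(y'-u)$ to each term. The bound $n_\tau\le T-\tau$ and (5) finish the proof. ∎

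### 10.2 Proof of Theorem 2

Write $R=TD^*-\mathbb E\sum_tr_t$, $X=\sum_{t\le\tau}\Delta_{a_t}(x_t)$ and $g_t=\rho-b_t$. The event $\{t\le\tau\}$ is determined before period $t$. Hence
$$R=\mathbb E\Big[X+(T-\tau)D^*+\Big\langle\lambda^*,\sum_{t\le\tau}g_t\Big\rangle\Big]\ge\mathbb EX,\tag{6}$$
because $\sum_{t\le\tau}g_t\ge-(T-\tau)\rho$ and $\langle\lambda^*,\rho\rangle\le D^*$.

**Step 1: One period.** Consider $T_0<t\le\tau$. Let $\delta_t$ be the smallest number such that, given the past, all estimated scores at $(\lambda_t,x_t)$ have error at most $\delta_t$ with probability at least $1-1/T$. Set $e_t=\min\{8M\delta_t^2+2Z/T,\,2Z\}$. For $t\le T_0$, set $e_t=2Z$. We claim that
$$\mathbb E_{t-1}\big[r_t+\langle\lambda_t,g_t\rangle\big]\ge D^*+\tfrac12q(\lambda_t-\lambda^*)-2\varepsilon-\tfrac12\mathbb E_{t-1}\Delta_{a_t}-e_t.\tag{7}$$

Any two scores at $\lambda_t$ differ by at most $2+Z\le2Z$. The left side is therefore at least $D(\lambda_t)-2Z$, which proves (7) when $e_t=2Z$.

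Otherwise, let $\bar\lambda=(\lambda_t+\lambda^*)/2$, and let $a'$ maximize $L_a(\bar\lambda,x_t)$. Suppress $x_t$ from the notation. When the score errors are at most $\delta_t$,
$$L_{a_t}(\lambda_t)\ge L_{a'}(\lambda_t)-2\delta_t\mathbf 1\{a_t\ne a'\}.$$
If $a_t\ne a'$, then $\Delta_{a_t}+\Delta_{a'}\ge\Delta$. Thus
$$2\delta_t\mathbf 1\{a_t\ne a'\}\le\tfrac12(\Delta_{a_t}+\Delta_{a'})+2\delta_t\mathbf 1\{\Delta\le4\delta_t\}.$$
Since the scores are affine in $\lambda$,
$$L_{a'}(\lambda_t)=2\max_aL_a(\bar\lambda)-\max_aL_a(\lambda^*)+\Delta_{a'}.$$
Combine these three displays and take expectations. The margin term costs at most $8M\delta_t^2$, and the event of a larger score error costs at most $2Z/T$. Growth gives $2D(\bar\lambda)-D^*\ge D^*+\frac12q(\lambda_t-\lambda^*)-2\varepsilon$. This proves (7). With known parameters, (7) holds with $e_t=0$ and no margin condition.

**Step 2: Summation.** Sum (7) over $t\le\tau$ and apply Theorem 1 with $u=\lambda^*$. The terms $q(\lambda_t-\lambda^*)$ have a negative total coefficient and can be dropped. For any comparator $\lambda\in\Lambda$, which may depend on the sample path,
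$$R\le\mathbb E\Big[(T-\tau)\big(D^*+\tfrac14q(\lambda-\lambda^*)\big)+\sum_{t\le\tau}\langle g_t,\lambda\rangle\Big]+4A+2T\varepsilon+\tfrac12\mathbb EX+\mathbb E\sum_{t\le\tau}e_t .$$

If $\tau=T$, take $\lambda=0$. Otherwise some resource $i$ has less than one unit left, and we let $\lambda$ put mass $Z$ on $i$. Then
$$\sum_{t\le\tau}\langle g_t,\lambda\rangle\le Z-(T-\tau)Z\rho_i,\qquad q(\lambda-\lambda^*)\le D(\lambda)+\varepsilon\le Z\rho_i+1+\varepsilon .$$
Since $Z\rho_i\ge2$ and $D^*\le1$, the bracket is at most $Z+T\varepsilon$ in both cases. Therefore
$$R\le4A+Z+3T\varepsilon+\tfrac12\mathbb EX+\mathbb E\sum_{t\le\tau}e_t.\tag{8}$$
Together with (6) and $Z\lesssim A$, this proves the claim for known parameters.

**Step 3: Estimation.** We may assume $T_0<T$. Put $\phi=\gamma\zeta/4$, $s'=\lceil8s_0/\phi\rceil$ and $\eta=\zeta/(16M)$. Regard the $T_0$ random arms as drawn in advance. Let $\mathcal E$ be the event that the following hold for all $T_0\le n\le T$ and all $a\in[K]$.

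1. The true parameters satisfy the constraint in (2) at $n$.
2. For every $s'$-sparse unit vector $v$, at least $\zeta n/2$ indices $j\le n$ have $\langle v,x_j\rangle^2\ge\gamma$ and $a^*(x_j)=a$. At $n=T_0$, the same holds with the $j$th random arm in place of $a^*(x_j)$.
3. At most $\zeta n/8$ indices $j\le n$ have $\Delta(x_j)\le\eta$.

By Azuma–Hoeffding, each coordinate of each constraint in item 1 fails with probability at most $2e^{-\iota}$.

Each index in item 2 qualifies with probability at least $\zeta$. For the random arms, this follows by summing Assumption 3 over $a$. The VC inequality bounds the probability of a uniform deviation $\epsilon$ by $8e^{-n\epsilon^2/32}$ times the shatter coefficient (Devroye et al. 1996, Theorem 12.5). For a fixed support, the sets $\{\langle v,x\rangle^2\ge\gamma\}$ are unions of two half-spaces. Each statement in item 2 thus fails with probability at most
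$$8d^{s'}(n+1)^{2s'+2}e^{-n\zeta^2/128}\le e^{-\iota},$$
since $n\zeta^2/128\ge4\Gamma\ge4s'\iota$. Hoeffding's inequality gives the same bound for item 3. A union bound yields $\mathbb P(\mathcal E^c)\le1/T$.

Work on $\mathcal E$, and let $G_{a,n}=\sum_{j\le n:\,a_j=a}x_jx_j^\top$. Call $n\in[T_0,\tau]$ *good* if $v^\top G_{a,n}v\ge n\phi\|v\|_2^2$ for all $a$ and all $s'$-sparse $v$. By item 2, $T_0$ is good. By item 3, at most $\zeta n/8+X/\eta$ periods $j\le n$ have $a_j\ne a^*(x_j)$. Hence every $n\ge128MX/\zeta^2$ in this range is good.

For good $n$, we extend the bound to all $v$ by Maurey's sampling argument, as in Lecué and Mendelson (2017). Draw a coordinate $j$ with probability $|v_j|/\|v\|_1$, and form the vector with the single entry $\|v\|_1\operatorname{sign}(v_j)$ at $j$. Let $\bar v$ be the average of $s'$ independent copies. Then $\mathbb E\bar v=v$, and the diagonal entries of $G_{a,n}$ are at most $n$. Consequently,
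$$n\phi\|v\|_2^2\le\mathbb E\,\bar v^\top G_{a,n}\bar v\le v^\top G_{a,n}v+n\|v\|_1^2/s'.$$

Now let $v$ be the error of an estimate (2) whose constraints include a good $n$. Minimality of the $\ell_1$ norm gives $\|v\|_1\le2\sqrt{s_0}\|v\|_2$. Feasibility gives $\|G_{a,n}v\|_\infty\le2\sqrt{2n\iota}$. Thus
$$\tfrac12n\phi\|v\|_2^2\le v^\top G_{a,n}v\le4\sqrt{2s_0n\iota}\,\|v\|_2,\qquad\text{so}\qquad\|v\|_2^2\le\frac{128s_0\iota}{\phi^2n}.$$
Apply the definition of $\chi$ to the $K(m+1)$ error vectors. Since $K(m+1)e^{-\iota}\le1/T$,
$$8M\delta_t^2\le8M(1+Z)^2\chi\frac{128s_0\iota}{\phi^2n}\le\frac\Gamma n .$$

We use $n=t-1$ when it is good, and $n=T_0$ otherwise. The latter happens at most $128MX/\zeta^2$ times, and these periods contribute at most $X/4$ by the choice of $T_0$. Therefore
$$\mathbb E\sum_{t\le\tau}e_t\le2ZT_0+\tfrac14\mathbb EX+\Gamma\log T+4Z .$$
Insert this into (8), and absorb $\frac34\mathbb EX$ using (6). This proves the regret bound.

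**Step 4: Parts (a) and (b).** Let $\|\cdot\|_*$ be the dual norm of $\sqrt q$, and let $J=\max_{b\in[0,1]^m}\|b\|_*^2/\kappa$. Under (G2), $J=m/\mathcal L_2$. Under (G1), the dual exponent is $2+\log m$, so $J\le e^2(1+\log m)/\mathcal L_1$.

Pinsker's inequality gives $B_\psi(\lambda,\lambda_t)\ge\|\lambda-\lambda_t\|_1^2/(2Z)$. Hence
$$S_t(\beta)\le\min\Big\{\frac Z{2\beta},\frac{2J}{n_t}\Big\}\le\frac{4J}{n_t+4J\beta/Z}.$$
Summing over $t$ gives $A\le\beta\Psi+Z+8J\log(1+TZ/(J\beta))$. Put $y=\sqrt{TZ\Psi}/J$ and $\beta=1+J\min\{1,y\}/\Psi$. Then $TZ/(J\beta)\le\max\{y,y^2\}$, so $A\lesssim\Psi+J\log(1+y)\lesssim\Phi(J)$. Both parts follow because $\Phi$ is increasing and concave.

**Step 5: Part (c).** Let $k=m_T$ and $\beta=k+1$. Under any policy, $H-\mathbb E_{t-1}b_tb_t^\top$ is positive semidefinite. Decompose $b_t$ by Lemma 1. In $S_t(\beta)$, pair $b_t'$ with the quadratic term and $b_t''$ with the entropy. For $t<T$, maximizing the two parts separately gives
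$$S_t(\beta)\le\frac{2\|b_{t,I}\|_{H_{II}^{-1}}^2}{\mathcal L_Hn_t}+\beta\sum_{i=1}^m\lambda_t(i)\Big(e^{b_{t,i}''/\beta}-1-\frac{b_{t,i}''}\beta\Big).$$
Since $|b_{t,i}''|\le\beta$, the last term is at most $\sum_i\lambda_t(i)(b_{t,i}'')^2/\beta$. The price $\lambda_t$ is determined by the past, so
$$\mathbb E_{t-1}S_t(\beta)\le\frac{2k}{\mathcal L_Hn_t}+\frac{Z(k+1)}T .$$
Sum over $t<T$ and use $S_T\le Z$. ∎

### 10.3 Proof of Theorem 3

**Growth.** For $0<c\le1$ and all real $y$, direct integration gives
$$\mathbb E(cU-y)_+\le\frac c8-\frac y2+\frac{y^2}{2c},\tag{9}$$
with equality for $|y|\le c/2$. The function $h(y)=\mathbb E(U-y)_+-\frac18+\frac y2$ equals $y^2/2$ for $|y|\le\frac12$, and $\frac{|y|}2-\frac18$ otherwise. In particular, $h(y)\ge y^2/(4Z)$ for $|y|\le Z$. For $\lambda\in\Lambda$ and $v=\lambda-\lambda^*$,
$$D(\lambda)-D(\lambda^*)=\langle\rho-\tfrac12\mathbb Ez,v\rangle+\mathbb Eh(\langle v,z\rangle)\ge\tfrac12\|v_{I^c}\|_1+\frac{\|v\|_H^2}{4Z}.\tag{10}$$
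This proves the first claim, and $D^*=\langle\rho,\lambda^*\rangle+\frac18$.

Constraints outside $I$ can never be violated. We discard those coordinates and write $H$ for $H_{II}$. All entries of $H^{-1}$ are then at most $w^{-2}$ in absolute value.

**The hindsight value.** The hindsight LP has an optimal solution with at most $k$ fractional entries. Rounding these down loses at most $k$. The LP's dual optimum lies in $\Lambda$, since the dual objective at zero is at most $T$. Apply LP duality, (10), and (4) with $f_v=(U-\langle v,z\rangle)_+$. This gives
$$TD^*-\mathbb EV^{\rm Off}\le k+\mathbb E\sup_v\Big\{2\sum_t\epsilon_t\langle v,z_t\rangle-\frac T{4Z}\|v\|_H^2\Big\}=(4Z+1)k.\tag{11}$$

**A martingale price.** Let $n_0=\lceil7k^2\log(4k)/w^2\rceil$. Since $w\le1$, we have $n_0\le8k^2\log(4k)/w^2$. We may assume $T>n_0$, because regret is nonnegative in this model. Define $v_0=0$ and
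$$v_t=v_{t-1}+\alpha_tU_tH^{-1}z_t,\qquad\alpha_t=\begin{cases}1/(T-t),&T-t\ge n_0\text{ and }\|v_{t-1}\|_\infty\le1/(4k),\\0,&\text{otherwise.}\end{cases}$$

Each coordinate of $v_t$ is a martingale. Its increments are at most $j_0=k/(2w^2n_0)\le1/(4k)$ in absolute value, so $\lambda^*+v_T\ge0$ always. Its total conditional variance is at most $V=1/(6w^2n_0)$. By Freedman (1975), it ever exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2V+2j_0y/3)\}$. Taking $y=1/(4k)$,
$$\mathbb P\Big(\max_t\|v_t\|_\infty>\frac1{4k}\Big)\le2k\exp\Big(-\frac{3w^2n_0}{20k^2}\Big)\le\frac12 .$$
It follows that $\sum_t\mathbb E\alpha_t\ge\frac12\log(T/n_0)$.

**The online value.** Let $a_t\in\{0,1\}$ be the decisions of any feasible policy. Feasibility and $\lambda^*+v_T\ge0$ give
$$\mathbb E\sum_tr_t\le\sum_t\mathbb E\big[a_tr_t^\circ+\langle\lambda^*+v_T,\rho-a_tz_t\rangle\big].$$
The decision $a_t$ does not depend on future requests. We may therefore replace $v_T$ by $v_t$ in the $t$th term, which gives
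$$\mathbb E\sum_tr_t\le T\langle\rho,\lambda^*\rangle+\sum_t\mathbb E\big(U_t-\langle v_t,z_t\rangle\big)_+ .$$

Write $\langle v_t,z_t\rangle=y_t+\ell_tU_t$, where $y_t=\langle v_{t-1},z_t\rangle$ and $\ell_t=\alpha_tz_t^\top H^{-1}z_t$. Both are independent of $U_t$, and $0\le\ell_t\le k^2/(w^2n_0)\le\frac12$. Moreover,
$$\mathbb Ey_t=0,\qquad\mathbb E\ell_t=k\,\mathbb E\alpha_t,\qquad\mathbb Ey_t^2=\frac k{12}\sum_{j<t}\mathbb E\alpha_j^2 .$$
Apply (9) with $c=1-\ell_t$, and use $(T-j)\alpha_j^2=\alpha_j$. We obtain
$$TD^*-\mathbb E\sum_tr_t\ge\sum_t\Big(\frac{\mathbb E\ell_t}8-\mathbb Ey_t^2\Big)=\frac k{24}\sum_t\mathbb E\alpha_t\ge\frac k{48}\log\frac T{n_0}.$$
Subtracting (11) proves the theorem. ∎

### 10.4 Proof of Theorem 4

Use instance (3) with independent fair Bernoulli sizes and any $k\le m$. Then $Z=8$ and $w=1/2$. With $x=(r^\circ,z)$, the reward and each consumption are single coordinates of $x$. The gap is $\Delta=|U|$, so $M=2$.

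Since $\|v\|_H^2\ge\|v\|_2^2/4$, inequality (10) gives $\mathcal L_2=1/128$. It also gives $\mathcal L_1=1/(256k)$, because $\|v\|_1^2\le2k\|v\|_2^2+16\|v_{I^c}\|_1$.

For a unit vector $(v_0,v)$, we have $\langle(v_0,v),x\rangle=v_0U+\langle v+v_0\lambda^*,z\rangle$. Given $U>0$, its variance is
$$v_0^2/48+\|v+v_0\lambda^*\|_2^2/4\ge1/72 .$$
Its centered part is symmetric and has kurtosis at most $3$. By Paley–Zygmund and symmetry, its square is at least $1/144$ with conditional probability at least $1/24$. This verifies Assumption 3.

Theorem 3 now gives
$$\operatorname{Regret}\ge\frac k{48}\log\frac T{32k^2\log(4k)}-33k .$$
For large $T$ and $k\le\sqrt T/\log T$, we have $\log(4k)\le\sqrt T/k$, and the right side is $\Omega(k\log(T/k^2))$. This proves the claim about (G1). Taking $k=\min\{m,\lfloor\sqrt T/\log T\rfloor\}$ proves the two minimax lower bounds.

The upper bounds follow from Theorem 2(b) with $\chi=4$. For $m\le\sqrt T/\log T$, the allocation cost is $O(m\log(T/m^2))$. The learning cost is $O(\log(mT)\log T)$, which is dominated in this range once $m\ge\log T$. For larger $m$, use $\Phi(J)\le Z\log(2m)+Z\sqrt{T\log(2m)}$. ∎

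### 10.5 Proof of Theorem 5

In this proof, constants may depend on $\nu$ and $\mathcal L_H$.

**Known law.** The upper bound is Theorem 2(c) with known parameters. For the lower bound, let $k=\lfloor c\,m_T/\sqrt{\log(2+m_T)}\rfloor$, and assume $k\ge1$. Subsets of a $w$-independent set are $w$-independent. Theorem 3 therefore applies with $w=m_T/\sqrt T$. The argument of its logarithm is at least $1/(16c^2)$, so the regret is at least $k$ when $c$ is small enough.

**Unknown law.** Reject the first request. Divide the remaining periods into blocks of lengths $1,2,4,\dots$, truncating the last block. Give each block its proportional share of the budget. Consider a block preceded by $n$ requests; its length is at most $n$. Let $\widehat H$ be the empirical second moment of the sizes of those requests. In the block, run the known-parameter algorithm with $q=\frac12\mathcal L_H\|\cdot\|_{\widehat H}^2$.

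Let $k=m_T$, and define
$$\xi=\sup_{\|v\|_1\le1}\Big\{\big|\|v\|_{\widehat H}^2-\|v\|_H^2\big|-\tfrac12\|v\|_H^2\Big\}\ge0 .$$
Apply (4) to $f_v=\pm\langle v,z\rangle^2$, and decompose $z_t$ by Lemma 1. This gives
$$n\,\mathbb E\xi\le2\,\mathbb E\sup_{\|v\|_1\le1}\Big\{4\sum_{t\le n}\epsilon_t\langle v,z_t\rangle-\frac n2\|v\|_H^2\Big\}\le16k+8\,\mathbb E\Big\|\sum_{t\le n}\epsilon_tz_t''\Big\|_\infty .$$
In each coordinate of the last sum, the summands are bounded by $k+1$ and the variance is at most $(k+1)^2$. Bernstein's inequality and a union bound give $n\,\mathbb E\xi\lesssim(k+1)\log(2m)$.

Condition on the history before the block. By homogeneity,
$$\tfrac12\|v\|_H^2-\xi\|v\|_1^2\le\|v\|_{\widehat H}^2\le\tfrac32\|v\|_H^2+\xi\|v\|_1^2 .$$
The upper inequality gives Assumption 1 with $\varepsilon=2\mathcal L_HZ^2\xi$. The lower inequality and Pinsker's inequality give
$$\frac{n_t}8q(\lambda-\lambda_t)\ge\frac{\mathcal L_Hn_t}{32}\|\lambda-\lambda_t\|_H^2-\frac{\mathcal L_HZn\xi}8B_\psi(\lambda,\lambda_t).$$
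Take $\beta=k+1+\mathcal L_HZn\xi/8$. Step 5 of Section 10.2 then applies with $\mathcal L_H/4$ in place of $\mathcal L_H$. By Theorem 2, the conditional regret of the block against its fluid value is
$$O\big((k+1)\log(2mT)+n\xi\log(2m)\big).$$
Take expectations and sum over the $O(\log T)$ blocks. ∎
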